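# Near-Optimal Adaptive Sparsification of Graph Attention at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge sampling speeds up graph attention networks (GAT). However, the edges worth keeping are determined by the attention coefficients, and computing these is the cost one hoped to avoid. We give AuditGAT, an algorithm that samples from the attention distributions without computing them in full. It applies to every graph and every softmax attention mechanism, with no bound on the logits. At fixed accuracy, averaged over nodes, its amortized cost is within a polylogarithmic factor of the best adjacency-list sampler chosen in hindsight. We prove that for GAT this cost is near-linear in the number of nodes on random graphs whose edge probabilities form a low-rank matrix. With $N$ nodes, $M$ edges and rank $r$, any $T$ layer evaluations take total time $\tilde O(r(M+NT))$. The algorithm does not know the model, and the features and parameters may be adversarial. If a nonnegative factorization of the model is known, we also obtain accuracy at every node. The linear dependence on $r$ is essentially optimal for adjacency-list samplers.

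## 1 Introduction

Attention lets each node of a graph decide how much weight to give each neighbor. In the model of Veličković et al. (2018), one head computes

$$
h_i'=\sigma\Big(\sum_{j\in\mathcal N_i}\alpha_{ij}Wh_j\Big),\qquad \alpha_{ij}=\frac{\Gamma_{ij}}{Z_i},\qquad Z_i=\sum_{j\in\mathcal N_i}\Gamma_{ij},\tag{1}
$$

where $\mathcal N_i$ is the neighborhood of $i$ and

$$
\Gamma_{ij}=\exp\big(\mathrm{LeakyReLU}(a_1^\top Wh_i+a_2^\top Wh_j)\big).\tag{2}
$$

A direct implementation visits all edges for each head, layer and training step.

Srinivasa et al. (2020) introduced FastGAT to make this cost near-linear in the number of nodes. Their analysis assumes a sparsifier of the graph *weighted by the current attention coefficients*. Building one is expensive, so their implementation samples by the effective resistances of the input graph. This leaves open whether one can afford a sample that follows the attention.

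The difference matters when attention is sharp. On a complete graph, one high-scoring node can receive all the attention, and a sparse sample drawn without looking at the scores misses most of its edges. Yet reading that node's adjacency list finds them all in linear time. As a second example, join two cliques by a perfect matching and give one clique high scores. The other clique then attends along the matching. These edges are expensive to find, but can be remembered afterwards.

In this paper we show that these two remedies can be combined near-optimally, and that together they suffice for GAT on the standard random models of networks. Our contributions are the following.

- **An algorithm for all graphs and mechanisms.** We define the *sampling width* $K$ of a family of heads. Any adjacency-list sampler needs $KN$ draws on some head, even if it knows the family in advance. AuditGAT handles $T$ heads online in time $\tilde O(K(NT+M))$ (Theorem 1).
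- **Near-linear time at every temperature.** On a random graph with edge probabilities of rank $r$, the family of *all* GAT heads has width $O(r\log^4N)$ (Theorem 2). There is no condition on degrees, density, eigenvalue gaps, features or parameters.
- **Accuracy at every node.** Given a nonnegative factorization of the probabilities, near-linear worst-case time suffices for accuracy at all nodes (Theorem 3).
- **Lower bounds.** Sampling that ignores attention can require almost all edges. The term $KM$ is necessary, and the factor $r$ cannot be improved polynomially (Theorem 4).

## 2 Related work

**Sparsification for graph neural networks** often starts from the sampler of Spielman and Srivastava (2011), as in Srinivasa et al. (2020) and Krishnagopal (2026). Shirzad et al. (2024) do sample by attention. They estimate it by training a narrow network on the full graph, and assume that the estimates are not far too small. General bounds for uniform sampling and for attention coresets are exponential in the logit range (Chen et al., 2026; Liberty et al., 2026). Our per-layer bounds do not involve that range.

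**Online neighbor sampling** is the closest earlier work (Liu et al., 2020; Zhang et al., 2021). Liu et al. approach, within a factor of three, the variance of the best fixed distribution at each node. For GAT they use a surrogate for the unobserved normalized coefficients. Theorem 4(a) shows that fixed distributions with fixed sample sizes can require almost all edges. We compete with samplers that also draw from the key side and reallocate their budgets for every head. We observe only unnormalized scores.

**Structured matrix multiplication.** Anand et al. (2025) multiply by a matrix of corrupted VC dimension $d$ in time $\tilde O(N^{2-1/d})$, which gives no polynomial saving on a dense random graph. Haverbeck et al. (2026) prove conditional hardness of coarsely approximating general dot-product attention. Our near-linear bound uses the fact that all nodes in a GAT head rank the keys in the same order (Brody et al., 2022).

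**Techniques.** Our doubling rule follows Littlestone (1988) and Clarkson (1995). Repeatedly refining overestimates of importance follows Cohen et al. (2015), and our combination of samples follows Veach and Guibas (1995). Charging slow queries to edges discovered appears in Larsen and Williams (2017) and Behnezhad and Ghafari (2024). Lemma 4 is a version of the online $\ell_1$ sensitivity bound of Braverman et al. (2020). The last step of Theorem 3 uses the least-element lists of Cohen (1997).

## 3 AuditGAT: Accelerating graph attention via adaptive edge sampling

### 3.1 The AuditGAT algorithm

Let $G$ be an undirected graph on $N\ge2$ nodes, each with a self-loop. An *arc* $e=(i,j)$ consists of a query $i$ and a key $j\in\mathcal N_i$. Let $M$ be the number of arcs and $\bar d=M/N$. Each arc lies in two *lists*: the query list of $i$ and the key list of $j$. We index the $2N$ lists by $v$ and denote their lengths by $d_v$.

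A *head* is any assignment of positive weights $\Gamma_e$, with $\alpha_e$ as in (1). Heads arrive in $T$ *rounds*, one for each head evaluated during training or inference. Each may depend arbitrarily on the past. A *probe* reveals one weight. Probes, arithmetic operations and random variates have unit cost. For GAT a probe takes constant time once two scalars per node have been computed.

**Goal:** In each round, draw a few neighbors of every node $i$ from approximately $\alpha_i=(\alpha_{ij})_j$, using few probes.

**Idea:** Every list keeps a distribution $\omega_v$ on its arcs. We find budgets $b_v$ such that $b_v\omega_v(e)\ge\alpha_e$ outside a small exceptional set. We then audit random nodes to see whether the exceptional arcs carry much attention. If they do, we scan some of the lists responsible and increase the weight of their exceptional arcs for later rounds.

Fix $0<\epsilon\le1/8$ and $0<\delta<1$. Put $L=C\ln(NT/(\epsilon\delta))$ for a large absolute constant $C$, and $k=\lceil8L/\epsilon\rceil$. The notation $\tilde O$ hides powers of $L$.

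> **Algorithm 1: AuditGAT**
>
> Start with $K=1$ and weights $w_v(e)=1$. In each round:
>
> 1. Set $\theta=\epsilon/(96K)$. Freeze, for this round, the distributions
> $$\omega_v(e)=\frac1{2d_v}+\frac{w_v(e)}{2\sum_{f\in v}w_v(f)}.$$
> 2. **Envelope.** Run Algorithm 2 to obtain budgets $b_v$ and sets $U_v$. All lists start unmarked. An arc is *exposed* if both its lists are unmarked and it lies in $U_v$ for both.
> 3. **Audit.** Perform blocks of $k$ steps, stopping after a block in which at most $3\epsilon k$ exposed arcs were drawn. In one step, choose a uniform node $i$, probe its whole query list, and draw an arc from $\alpha_i$. If the arc is exposed, choose one of its two lists $v$ uniformly. With probability $g_v=\bar d/(d_v+\bar d)$, *repair* $v$: probe all its arcs, mark it, and double $w_v(e)$ for all $e\in U_v$.
> 4. **Output.** Let $\lambda_e=\sum_{v\ni e}b_v\omega_v(e)+\mathbf 1[e\text{ lies in a marked list}]$. Draw independent $X_e\sim\mathrm{Poisson}(\lambda_e/\epsilon^2)$. At each node $i$, normalize the weights $X_e\Gamma_e/\lambda_e$ to a distribution $\hat\alpha_i$, using the self-loop if all vanish. Return $D=\lceil\epsilon^{-2}\rceil$ independent draws $J_{i1},\dots,J_{iD}$ from $\hat\alpha_i$.
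>
> Whenever the number of audit steps with the current $K$ exceeds $80KNL/\epsilon^2+4kT$, double $K$, reset all weights to $1$, and restart the round.

### 3.2 Finding the sampling budgets

The normalizers $Z_i$ are unknown, so we maintain lower bounds $z_i$. For $e=(i,j)$ put $\bar\alpha_e=\min(1,\Gamma_e/z_i)$, with $\Gamma_e/0=\infty$. Better lower bounds permit smaller budgets, which in turn concentrate the next sample on the important arcs.

> **Algorithm 2: Envelope**
>
> Start with $z_i=0$ and $b_v=2d_v$. While $\beta=\sum_vb_v\ge128N/\theta$:
>
> 1. Set $\eta=\theta\beta/(16N)$, $\tau=8L/\eta$ and $\lambda_e=\sum_{v\ni e}b_v\omega_v(e)$. Draw independent $X_e\sim\mathrm{Poisson}(\tau\lambda_e)$.
> 2. Replace each $z_i$ by the least $z\ge z_i$ such that
> $$\hat F_i(z):=\sum_{e=(i,j)}\frac{X_e}{\tau\lambda_e}\min(\lambda_e,1,\Gamma_e/z)\le\eta/2.$$
> 3. From each $\omega_v$, draw $m=\lceil12L/\theta\rceil$ arcs. Using the new $z$, let $y_v$ be the $\lceil\theta m/2\rceil$-th largest of their ratios $\bar\alpha_e/\omega_v(e)$. Replace $b_v$ by $\min(b_v,y_v)$.
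>
> Return $b_v$ and, implicitly, $U_v=\{e\in v:\bar\alpha_e>b_v\omega_v(e)\}$.

**Complexity.** We generate the Poisson counts by drawing a Poisson number of arcs from each $\omega_v$, and by visiting the marked lists. Only arcs with nonzero counts are probed. Membership in $U_v$ takes one probe to test, and step 2 of Algorithm 2 is solved by sorting the sampled breakpoints. The sampling table of a list is rebuilt, in time $O(d_v)$, only after a repair or a reset.

## 4 Theoretical Analysis of AuditGAT

We address two questions: *how few samples can an ideal sampler use, and when is that number near-linear?* Proofs are in Appendix A.

**Definition 1 (Sampling width).** For a family $\mathcal F$ of heads, $K_\epsilon(\mathcal F)$ is the infimum of the numbers $K$ with the following property. There are distributions $\omega_v$ on the lists such that each head in $\mathcal F$ has budgets $b_v\ge0$ with

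$$
\sum_vb_v\le KN,\qquad\sum_e\Big(\alpha_e-\sum_{v\ni e}b_v\omega_v(e)\Big)_+\le\epsilon N.\tag{3}
$$

Always $1-\epsilon\le K_\epsilon\le\bar d$. If a subgraph with $s$ arcs retains a $1-\epsilon$ fraction of the attention of every head, then $K_\epsilon\le s/N$.

A *list sampler* fixes the distributions $\omega_v$ in advance, with unlimited computation and full knowledge of $\mathcal F$. Given a head, it repeatedly chooses a list, by any adaptive rule, and draws an arc from that list's distribution. For each node it returns a drawn neighbor or reports failure. This model includes uniform neighbor sampling, effective resistance sampling and sampling by precomputed attention estimates.

**Proposition 1.** *Suppose that, for every head in $\mathcal F$, a list sampler makes at most $KN$ draws in expectation, and its output at node $i$ is within total variation distance $\epsilon$ of $\alpha_i$ on average over $i$. Then $K\ge K_\epsilon(\mathcal F)$.*

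Call a round of AuditGAT *accurate* if, conditionally on everything before its output step,

$$
\frac1N\sum_i\mathrm{TV}\big(\mathrm{law}(J_{i1}),\alpha_i\big)\le5\epsilon,\qquad
\frac1N\sum_i\mathbb E\Big\|\frac1D\sum_{s=1}^Dm_{iJ_{is}}-\sum_j\alpha_{ij}m_{ij}\Big\|\le19\epsilon\tag{4}
$$

for every choice of messages $m_{ij}$ of Euclidean norm at most $1$.

**Theorem 1.** *On any graph and any adaptively chosen sequence of $T$ heads, the following holds with probability at least $1-\delta$. Every round of AuditGAT is accurate, and its total time is*

$$
\tilde O\Big(K_\epsilon\cdot\Big(\frac{NT}{\epsilon^3}+\frac M{\epsilon^2}\Big)\Big),
$$

*where $K_\epsilon$ is the sampling width of the heads that occurred.*

For ReLU or ELU, (4) implies that the full and sampled outputs of a layer satisfy $\mathbb E\|H_f-H_s\|_F^2\le38\epsilon N\max_j\|Wh_j\|^2$.

We next bound the width of GAT. Call a head *static* if there is an ordering of the nodes along which $j\mapsto\Gamma_{ij}$ is nonincreasing on $\mathcal N_i$ for every $i$. Every head of the form (2) is static: sort by decreasing $a_2^\top Wh_j$.

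**Definition 2 (Structured random graph).** Let $P\in[0,1]^{N\times N}$ be symmetric. Suppose its entries are partitioned into rectangles $X\times Y$, each of rank at most $r$, with every row and column meeting at most $q$ rectangles. Let $\xi_{ij}=\xi_{ji}$ be independent and uniform on $(0,1)$ for $i\le j$, and let $\kappa\ge1$. A graph is *admissible* if it contains every pair with $\xi_{ij}\le P_{ij}$ and, apart from its self-loops, only pairs with $\xi_{ij}\le\kappa P_{ij}$.

The case $q=\kappa=1$ is a graph with independent edges whose probability matrix has rank at most $r$.

**Theorem 2.** *With probability at least $1-2N^{-2}$ over $\xi$, every admissible graph satisfies*

$$
K_0(\text{all static heads})=O(\kappa q^2r\log^4N).
$$

*On such a graph, AuditGAT therefore handles any $T$ GAT heads in time $\tilde O\big(\kappa q^2r(NT/\epsilon^3+M/\epsilon^2)\big)$, with the guarantee of Theorem 1 and no knowledge of $P$, $q$, $r$ or $\kappa$.*

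The adjacency matrix itself may have full rank, and the features may be chosen after seeing it. For fixed $\kappa,q,r,\epsilon$, the cost per head is $\tilde O(N)$ once $T$ exceeds the average degree.

The error in (4) is an average over nodes, which later layers may amplify. Knowledge of the model gives a stronger guarantee.

**Theorem 3.** *On the event of Theorem 2, suppose we are given the rectangles and, on each, a factorization $P_{ij}=\sum_{c=1}^r\phi_c(i)\psi_c(j)$ with nonnegative factors. After $\tilde O(qrM)$ preprocessing, any static head, given with its ordering, can be processed in time $\tilde O(\kappa qr^2N/\epsilon^2)$. The output is $O(\epsilon^{-2}\log(N/\delta))$ neighbors per node. For any fixed messages of norm at most $1$, with probability at least $1-\delta$, the sample average is within $\epsilon$ of $\sum_j\alpha_{ij}m_{ij}$ at every node.*

**Approximation of whole networks.** Changing each logit by at most $\gamma$ changes a softmax by at most $2\gamma$ in $\ell_1$. Hence, if features and parameters have norm at most $B\ge1$, a GAT layer is Lipschitz in the maximum node norm with constant polynomial in $B$. Applying Theorem 3 layer by layer evaluates a network with a fixed number of layers and heads, at every node, from samples found in time $\mathrm{poly}(B/\epsilon)\cdot\tilde O(\kappa qr^2N)$.

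## 5 Applications and limits

### Q1. Which graphs are covered?

Erdős–Rényi graphs and graphs with $P_{ij}=p_ip_j$ have $r=q=1$. Stochastic block models with $r$ communities have rank at most $r$. So do their degree-corrected and mixed-membership versions, and random dot product graphs in dimension $r$. Probabilities may vanish or differ by polynomial factors, and the communities need not be recoverable.

The parameters $q$ and $\kappa$ allow geometry and perturbations. For example, place the nodes on a line and join them with probability $\min(1,c|i-j|^{-\gamma})$, for fixed $\gamma>0$. Partitioning into pairs of separated dyadic intervals, with single entries next to the diagonal, gives $r=1$, $q=O(\log N)$ and $\kappa=O(1)$.

### Q2. Can the bounds be improved?

**Theorem 4.** *Let $0<\epsilon\le1/8$.*

*(a) Let $G$ have minimum degree $d_{\min}$, and draw a subgraph from a distribution that does not depend on the head. If, for all GAT features and parameters, it retains a $1-\epsilon$ fraction of the attention in expectation, then its expected number of arcs is at least $(1-\epsilon)Nd_{\min}$.*

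*(b) On the complete graph with $N\ge8$, for each integer $1\le K\le N$ there is a distribution over sequences of $K$ heads with $K_\epsilon\le K$ for which every algorithm with average total variation error at most $1/4$ makes $\Omega(KM)$ expected probes.*

*(c) For infinitely many $r$, there are arbitrarily large graphs whose adjacency matrix, without self-loops, has rank at most $r$, and whose GAT heads have $K_\epsilon\ge r^{1-o(1)}$. One can also take $N=r^{1+o(1)}$.*

Part (a) covers effective resistance sampling, even if repeated in every layer. On a dense Erdős–Rényi graph it requires $\Omega(N^2)$ arcs per head, whereas AuditGAT spends $\tilde O(N)$ amortized time. Part (c) shows that Theorem 2 needs an assumption on the graph: in the worst case, list samplers require $N^{2-o(1)}$ draws. It does not constrain algorithms outside that model.

## 6 Conclusion

A sample that follows the attention can be found online at nearly the cost of the best list sampler, however sharp the attention is. For GAT on a random graph, this cost is controlled by the rank of the expected adjacency matrix. Our results are theoretical, the constants are not optimized, and the graph must remain in memory. Obtaining accuracy at every node without knowing the model remains open.

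## A Proofs

We use standard Chernoff bounds. In particular, if $Y$ has mean $\mu$ and is a sum of independent $[0,1]$ variables, or a Poisson sum with jumps in $[0,1]$, then for $t>0$

$$
\Pr[Y\ge2\mu+t]\le e^{-t},\qquad\Pr[Y\le\mu/2]\le e^{-\mu/8}.\tag{5}
$$

If $Y_s\in[0,1]$ are adapted with conditional means $\mu_s$, then with probability at least $1-2e^{-L}$ all partial sums satisfy

$$
\sum Y_s\le2\sum\mu_s+L,\qquad\sum\mu_s\le2\sum Y_s+2L.\tag{6}
$$

This is the maximal inequality for the supermartingales $\exp\sum(Y_s-2\mu_s)$ and $\exp\sum(\mu_s/2-Y_s)$.

### A.1 AuditGAT competes with every list sampler

**Proof of Proposition 1.** Let $b_v$ be the expected number of draws from list $v$. Arc $e$ is drawn $\sum_{v\ni e}b_v\omega_v(e)$ times in expectation, and this bounds the probability $p_e$ that it is returned. The total variation errors sum to $\sum_e(\alpha_e-p_e)_+$, so (3) holds. ∎

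A *phase* is the part of the run with one value of $K$. Consider the phases with $K\le2N$, up to the first failure of a concentration bound. They invoke $\mathrm{poly}(N,T,L,1/\epsilon)$ such bounds, each with conditional failure probability $O(e^{-L})$. With probability at least $1-\delta$ none fails, and we assume this in Lemmas 1 and 2. Lemma 2 shows that no later phase occurs.

**Lemma 1.** *Algorithm 2 takes time $\tilde O(N/\theta)$. It returns $z_i\le Z_i$, $\sum_vb_v\le128N/\theta$ and $\omega_v(U_v)\le\theta$ for all $i,v$.*

*Proof.* We show that each iteration preserves $z_i\le Z_i$ and $\omega_v(U_v)\le\theta$, and at least halves $\beta$. Initially $b_v\omega_v(e)\ge1$, so every $U_v$ is empty. Primes denote updated values.

The mean of $\hat F_i(z)$ is $F_i(z)=\sum_{e=(i,j)}\min(\lambda_e,1,\Gamma_e/z)$. Both functions are continuous, nonincreasing and tend to zero. The variable $\tau\hat F_i(z)$ is a Poisson sum with jumps in $[0,1]$.

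The loop condition gives $\eta\ge8$, so $F_i(Z_i)\le1\le\eta/8$. By (5), $\hat F_i(Z_i)\le\eta/2$, and hence $z_i'\le Z_i$. If $F_i(z_i)>\eta$, choose $z^\circ>z_i$ with $F_i(z^\circ)=\eta$. By (5), $\hat F_i(z^\circ)>\eta/2$, so $z_i'>z^\circ$. In all cases,

$$
F_i(z_i')\le\eta.\tag{7}
$$

Fix a list $v$ and write $x_e=\bar\alpha_e'/\omega_v(e)$. Let $y^-$ and $y^+$ be the largest numbers with $\omega_v\{x\ge y^-\}\ge\theta$ and $\omega_v\{x\ge y^+\}\ge\theta/4$. Then $\omega_v\{x>y^-\}<\theta$ and $\omega_v\{x>y^+\}<\theta/4$. By Chernoff bounds, at least $\theta m/2$ sampled ratios are at least $y^-$, and fewer than $\theta m/2$ exceed $y^+$. So $y^-\le y_v\le y^+$.

If $b_v'=y_v$, the new exceptional set therefore has measure at most $\theta$. If $b_v'=b_v$, it is contained in the old one. In both cases, on a set of $\omega_v$-measure at least $\theta/4$ we have $b_v'\omega_v(e)\le\min(\lambda_e,\bar\alpha_e')$. Summing over lists and using (7),

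$$
\frac\theta4\sum_vb_v'\le2\sum_iF_i(z_i')\le2N\eta=\frac{\theta\beta}8.
$$

Thus there are at most $\log_2(4M)$ iterations. By (5), each draws $O(\tau\beta+Nm)=O(NL/\theta)$ arcs. ∎

Let $u=N^{-1}\sum_{e\text{ exposed}}\alpha_e$ denote the exposed fraction of the attention.

**Lemma 2.** *Every completed audit ends with $u\le4\epsilon$. If $K$ exceeds the sampling width $K_\epsilon$ of the heads seen so far, the phase has used at most $80KNL/\epsilon^2+4kT$ audit steps.*

*Proof.* An audit step draws an exposed arc with probability $u$, and $u$ never increases during an audit. Compare a block with $\mathrm{Bin}(k,4\epsilon)$ and $\mathrm{Bin}(k,2\epsilon)$. Except with probability $2e^{-\epsilon k/8}$, a block in which $u>4\epsilon$ throughout does not end the audit, and a block starting with $u\le2\epsilon$ does. This proves the first claim. It also shows that a phase has at most $2kT$ *low* steps, meaning steps that begin with $u\le2\epsilon$.

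*Each arc is doubled rarely.* Let $n_v$ count the repairs of $v$ so far in this phase, and let $n_{v,e}$ count those with $e\in U_v$. A list is repaired at most once per round. Since $\omega_v(U_v)\le\theta$, a repair multiplies its total weight by at most $1+2\theta$. Hence $2^{n_{v,e}}\le d_v(1+2\theta)^{n_v}$, which gives

$$
n_{v,e}\le3\theta n_v+L.
$$

Let $u_s$ and $U_{s,v}$ be the values just before step $s$ of the phase. Let $c_{s,v}$ be the total attention on exposed arcs of $v$, so $\sum_vc_{s,v}=2Nu_s$. List $v$ is repaired at step $s$ with probability $\mu_{s,v}=g_vc_{s,v}/(2N)$. Applying (6) to $n_{v,e}$ and $n_v$ gives, for every $v$ and $e\in v$,

$$
\sum_s\mu_{s,v}\mathbf 1[e\in U_{s,v}]\le2n_{v,e}+2L\le12\theta\sum_s\mu_{s,v}+5L.
$$

Let $\omega_v^*$ be any distributions on the lists. Multiply by $2N\omega_v^*(e)/g_v$ and sum over $v$ and $e$. Since $\sum_v1/g_v=4N$,

$$
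\sum_s\sum_vc_{s,v}\,\omega_v^*(U_{s,v})\le24\theta N\sum_su_s+40N^2L.\tag{8}
$$

This holds for all $\omega^*$ simultaneously, so $\omega^*$ may be chosen in hindsight.

*Exposed attention forces progress.* Choose $\omega^*$ as in Definition 1, and let $b^*$ be its budgets for the head at step $s$. By (3) and Cauchy–Schwarz,

$$
N(u_s-\epsilon)\le\sum_v\min\big(c_{s,v},\,b_v^*\omega_v^*(U_{s,v})\big)\le\Big(KN\sum_vc_{s,v}\,\omega_v^*(U_{s,v})\Big)^{1/2}.
$$

Combining this with (8) and $24\theta K=\epsilon/4$ yields

$$
\sum_s\Big[(u_s-\epsilon)_+^2-\frac{\epsilon u_s}4\Big]\le40KNL.
$$

A low step contributes at least $-\epsilon^2/2$. Any other step contributes at least $u_s^2/8\ge\epsilon^2/2$. So there are at most $80KNL/\epsilon^2+2kT$ steps that are not low. ∎

**Lemma 3.** *If $z_i\le Z_i$ for all $i$ and $u\le4\epsilon$ before the output step, the round is accurate.*

*Proof.* Every unexposed arc has $\alpha_e\le\lambda_e$. Fix a node $i$ and let $u(i)$ be its exposed attention. On its query list put $\gamma_e=\epsilon^2\alpha_e/\lambda_e$, $Y_e=\gamma_eX_e$ and $S=\sum_eY_e$. Then $\mathbb EY_e=\alpha_e$, $\mathbb ES=1$, and $\hat\alpha_e=Y_e/S$ when $S>0$.

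For an unexposed arc, $\gamma_e\le\epsilon^2$. The Poisson identity $\mathbb E[Xf(X)]=\mathbb EX\cdot\mathbb Ef(X+1)$ and Jensen's inequality give

$$
\mathbb E\hat\alpha_e\ge\alpha_e\,\mathbb E\frac1{S+\gamma_e}\ge\frac{\alpha_e}{1+\epsilon^2}.
$$

So the total variation error at $i$ is at most $u(i)+\epsilon^2$.

The unexposed $Y_e$ are independent with total variance at most $\epsilon^2$. Therefore both $\mathbb E\|\sum_e(Y_e-\alpha_e)m_e\|$ and $\mathbb E|S-1|$ are at most $\epsilon+2u(i)$. Also $\sum_e|\hat\alpha_e-Y_e|=|S-1|$, including when $S=0$. Averaging $D$ draws from $\hat\alpha_i$ adds expected error at most $\epsilon$. The total is at most $3\epsilon+4u(i)$, and averaging over $i$ proves (4). ∎

**Proof of Theorem 1.** Lemmas 1–3 give accuracy. By Lemma 2, a value of $K$ is doubled only if it is at most $K_\epsilon$. So every phase has $K\le2K_\epsilon\le2N$.

In one phase, resetting costs $O(M)$ and the envelopes cost $\tilde O(KNT/\epsilon)$. An audit step reads at most $2N$ arcs, and at most $2\bar d$ in conditional expectation because $g_vd_v\le\bar d$. By (6) and the limit on the number of steps, the audits cost $\tilde O(KM/\epsilon^2+\bar dT/\epsilon)$. By (5), the output steps cost $\tilde O(KNT/\epsilon^3)$, apart from visits to marked lists, which we charge to their repairs. Use $\bar d\le N$ and sum over the phases. ∎

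### A.2 Low-rank random graphs have small sampling width

**Lemma 4.** *If $B\in[0,1]^{\ell\times\ell}$ has rank at most $r$, then*

$$
\sum_{a=1}^\ell\frac{B_{aa}}{1+\sum_{b\le a}B_{ab}}\le4r\ln(\ell+1).
$$

*Proof.* Assume $B\ne0$. On its row space, define $\|x\|_{(a)}=\|x\|_\infty+\sum_{b\le a}|x_b|$ and $I_a=\int e^{-\|x\|_{(a)}}dx$. Since $\|x\|_{(\ell)}\le(\ell+1)\|x\|_{(0)}$, we have $I_0/I_\ell\le(\ell+1)^r$.

Let $y$ be row $a$ divided by $1+\sum_{b\le a}B_{ab}$. Then $\|y\|_{(a)}\le1$, and $y_a$ is the $a$-th summand. Let $x$ have density $e^{-\|x\|_{(a)}}/I_a$. Translation by $y$ changes this density by a factor of at most $e$, so

$$
y_a\le\mathbb E|x_a|+\mathbb E|x_a+y_a|\le(1+e)\,\mathbb E|x_a|\le4\ln\mathbb Ee^{|x_a|}=4\ln\frac{I_{a-1}}{I_a}.
$$

Summing over $a$ proves the claim. ∎

**Lemma 5.** *There is $R=O(r\log^2N)$ such that, with probability at least $1-2N^{-2}$, the following hold for every admissible graph, every rectangle $X\times Y$ of the partition, and every $x>0$. Write $n=|X|+|Y|$.*

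*(i) Let $(i_1,j_1),\dots,(i_\ell,j_\ell)\in X\times Y$ have distinct rows and distinct columns. If*

$$
P_{i_aj_a}\ge x\big(1+|\{b<a:j_b\in\mathcal N_{i_a}\}|\big)\quad\text{for all }a,
$$

*then $\ell\le R/x$.*

*(ii) The non-loop arcs in any one row or column of the rectangle satisfy*

$$
\sum_e\min(1,x/P_e)\le Q(x):=2\kappa(nx+1)+7\ln N.
$$

*Proof.* (i) For any sequence of pairs with distinct rows and distinct columns, put

$$
\rho_a=\sum_{b\le a}P_{i_aj_b},\qquad c_a=\sum_{b\le a}\mathbf 1[\xi_{i_aj_b}\le P_{i_aj_b}],\qquad\Lambda=192\ln N.
$$

Call $a$ *bad* if $\rho_a\ge\Lambda$ and $c_a<\rho_a/2$. Fix the sequence and a set $I$ of at least $\ell/2$ indices with $\rho_a\ge\Lambda$. Each unordered pair occurs at most twice in $\sum_{a\in I}c_a$, so this is a sum of independent $[0,2]$ variables. By (5), all indices of $I$ are bad with probability at most $e^{-\ell\Lambda/32}=N^{-6\ell}$. There are at most $N^{2\ell}2^\ell\le N^{3\ell}$ choices. So, except with probability $N^{-2}$, at least half the indices of every sequence are good.

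A good index has $1+\rho_a\le(1+\Lambda)(1+c_a)$. Under the hypothesis of (i), $1+c_a\le2P_{i_aj_a}/x$. Lemma 4, applied to $B_{ab}=P_{i_aj_b}$, now gives

$$
\frac\ell2\cdot\frac x{2(1+\Lambda)}\le4r\ln(N+1).
$$

Take $R=16(1+\Lambda)r\ln(N+1)$.

(ii) Extend the sum to all pairs of the row or column with $\xi_e\le\kappa P_e$. It then has independent terms and mean at most $\kappa nx$. Apply (5) with $t=7\ln N$ at $x=1/n,2/n,\dots,1$. Over all rectangles there are at most $4N^3$ such events, so the failure probability is at most $N^{-2}$. For other $x$, round up, noting that the sum is constant for $x\ge1$. ∎

**Proof of Theorem 2.** Assume the conclusions of Lemma 5. We first define the distributions. Within each rectangle, sort the non-loop arcs of list $v$ by increasing $P_e$, and let $p_v(e)$ be the position of $e$. Give $e$ weight $1/p_v(e)$, give the self-loop weight $1$, and normalize to obtain $\omega_v$. The normalizer is at most $H=1+q(1+\ln N)$. These distributions do not depend on the head.

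Now fix a static head. Let $\mathrm{rk}(i,j)$ be the position of $j$ among the neighbors of $i$ in the head's ordering. Every earlier neighbor has at least as much weight, so $\alpha_e\le1/\mathrm{rk}(e)$.

Fix a rectangle, and let $x$ range over the powers of two from $x_0=2^{-\lceil\log_2N\rceil}$ to $1$. Consider the bipartite graph of its arcs with $P_e/\mathrm{rk}(e)\ge x$. Any matching in this graph, listed in key order, satisfies the hypothesis of Lemma 5(i). By König's theorem, at most $R/x$ rows and columns cover these arcs. Choose such a cover for each $x$.

For each row or column $v$ of the rectangle, let $x_v$ be $x_0$ plus the sum of $2x$ over the covers containing $v$. Then

$$
\sum_vx_v=O(R\log N)=O(r\log^3N).\tag{9}
$$

Every non-loop arc $e$ of the rectangle has a list $v$ with $P_e/\mathrm{rk}(e)\le x_v$. For this list,

$$
\alpha_e\le\min(1,x_v/P_e)\le\frac{Q(x_v)}{p_v(e)}\le H\,Q(x_v)\,\omega_v(e).
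$$

The middle inequality holds because the terms in Lemma 5(ii) are nonincreasing in the sorted order.

Set $b_v=H(1+\sum Q(x_v))$, where the sum is over the rectangles meeting $v$. These budgets cover every arc, including the self-loops. By (9), a rectangle contributes $O(H\kappa nr\log^3N)$ to $\sum_vb_v$. The values of $n$ sum to at most $2qN$, so $\sum_vb_v=O(\kappa q^2rN\log^4N)$. The running time follows from Theorem 1 and $K_\epsilon\le K_0$. ∎

### A.3 Accuracy at every node

**Proof of Theorem 3.** In preprocessing, sort the non-loop arcs in each row and column of each rectangle by $P_e$.

*Finding the first neighbors.* Given an ordered set $S$ of keys and an integer $f\ge1$, we find the first $f$ non-loop neighbors in $S$ of every node. It suffices to do so within each rectangle.

Process the keys in order, and call a row *active* until $f$ of its neighbors have been processed. Each row has a level $x_i$, initially $x_0$. A row *announces* all its arcs with $P_e\le rx_i$ to their keys, initially and whenever its level rises. For each level and each $c\le r$, keep the active rows at that level in a heap ordered by $\phi_c(i)$.

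At key $j$, inspect the top row of every heap. Among those with $\phi_c(i)\psi_c(j)>x_i$, let $y$ be the largest such product, attained at row $i^*$. Set $y=0$ if there is none. Every active row then satisfies $P_{ij}\le r\max(x_i,y)$. So we find all active neighbors of $j$ by reading its announced arcs and its arcs with $P_e\le ry$. If $y>0$, raise $x_{i^*}$ to the least power of two $x\ge y$, and record the pair $(i^*,j)$ at level $x$.

By Lemma 5(ii), the scan and announcement for this pair read at most $2Q(rx)$ arcs. The pairs recorded at level $x$ have distinct rows and distinct columns. Each has $P_{i^*j}>x/2$, and its row has at most $f$ neighbors among the earlier keys, counting the self-loop. By Lemma 5(i), there are at most $2(f+1)R/x$ such pairs.

Hence the recorded levels sum to $O(fR\log N)$. There are at most $n$ recorded pairs, so they cost $\tilde O(\kappa r^2fn)$. Initial announcements and heap operations cost $\tilde O(\kappa rn)$. Over all rectangles the time is $\tilde O(\kappa qr^2fN)$.

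*Sampling.* Give the keys independent uniform variables $\zeta_j\in(0,1)$. Since $-\ln(1-\zeta_j)$ is exponential,

$$
J_i=\arg\min_{j\in\mathcal N_i}\frac{-\ln(1-\zeta_j)}{\Gamma_{ij}}
$$

has law exactly $\alpha_i$. Because the head is static, every neighbor preceding $J_i$ has a larger $\zeta$.

Run the procedure above on $S_a=\{j:\zeta_j\le2^{-a}\}$ for $a=0,\dots,f$, and minimize over the neighbors found and the self-loop. Except with probability $N2^{-f}$, every $\zeta_j$ lies in $(2^{-a-1},2^{-a}]$ for some $a\le f$. If $J_i$ is missed, then for the corresponding $a$ the first $f$ non-loop neighbors of $i$ in $S_a$ all have $\zeta>2^{-a-1}$. Given $S_a$, this has probability at most $2^{-f}$. So all $J_i$ are found except with probability $N(f+2)2^{-f}$.

Take $f=\lceil L\rceil$ and repeat independently $O(\epsilon^{-2}\log(N/\delta))$ times. The average of $s$ exact samples has expected error at most $s^{-1/2}$, and changing one sample changes that error by at most $2/s$. The bounded differences inequality and a union bound over nodes finish the proof. ∎

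### A.4 Lower bounds

**Proof of Theorem 4(a).** Order the nodes uniformly at random. Use scalar features to give them key scores in this order, with gaps tending to infinity. In the limit, node $i$ puts all its attention on one neighbor, which is uniform in $\mathcal N_i$. If arc $(i,j)$ is retained with probability $p_{ij}$, averaging the hypothesis over the orderings gives

$$
(1-\epsilon)N\le\sum_{(i,j)}\frac{p_{ij}}{|\mathcal N_i|}\le\frac1{d_{\min}}\sum_{(i,j)}p_{ij}.\qquad∎
$$

**Proof of Theorem 4(b).** In each round, every node independently chooses a uniform *special* arc of weight $N/\epsilon$. All other arcs have weight $1$. Special arcs carry at least a $1-\epsilon$ fraction of the attention, and there are at most $KN$ of them over all rounds. So $K_\epsilon\le K$.

An algorithm with average error at most $1/4$ returns the special arc with average probability at least $5/8$. The probability that it does so while probing at most $N/8$ arcs of that query list is at most $(N/8+1)/N\le1/4$. So with average probability at least $3/8$ it probes more than $N/8$ of them. Each round therefore costs $\Omega(N^2)=\Omega(M)$ expected probes. ∎

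**Proof of Theorem 4(c).** Alon et al. (2012) prove that, for infinitely many $n$, there is an $n$-vertex graph $F$ with $(1-o(1))\binom n2$ edges that decompose into induced matchings, each of size $n^{1-o(1)}$. Let $s=n^{1+o(1)}$ be the number of matchings and $c=\lceil s/n\rceil=n^{o(1)}$.

Fix any integer $\ell\ge1$. Create a class of $c\ell$ nodes for each vertex of $F$, and a class of $\ell$ nodes for each matching. Join a vertex class completely to a matching class when the matching covers the vertex. The adjacency matrix has rank at most $r=2n$, and the vertex classes contain at least half of the $N=\ell(cn+s)$ nodes.

For each vertex $y$ of $F$, take a GAT head that gives one very large key score to the classes of the matchings covering $y$, and score zero to all other nodes. If $xy$ is an edge of $F$, exactly one matching covers both $x$ and $y$, because the matchings are induced and edge-disjoint. So the nodes of class $x$ spread all but $o(1)$ of their attention uniformly over that matching's class. Let $E_y$ be the set of these arcs, over all neighbors $x$ of $y$.

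The sets $E_y$ are disjoint, since a vertex has only one partner in a matching. For the same reason, any list carries attention at most $c$ on $E_y$ under head $y$. Averaged over $y$, the total attention on $E_y$ is at least $(1/2-o(1))N$.

Suppose (3) holds for these heads with distributions $\omega_v$ and budgets $b_v^y$. Disjointness gives $\sum_y\omega_v(E_y)\le1$ for every list. For large $n$, Cauchy–Schwarz yields

$$
\frac N4\le\frac1n\sum_y\sum_v\min\big(c,\,b_v^y\omega_v(E_y)\big)\le\Big(cKN\cdot\frac1n\sum_{y,v}\omega_v(E_y)\Big)^{1/2}\le N\sqrt{\frac{2cK}n}.
$$

Thus $K\ge n/(32c)=r^{1-o(1)}$. The graph grows with $\ell$, and $\ell=1$ gives $N=r^{1+o(1)}$. ∎
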